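# Spurious Local Minima of Heat-Kernel Losses for Virtual Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanning and Aktas use a heat kernel on the group of virtual persistence diagrams to define a topological loss. We ask whether this loss has spurious local minima, meaning wrong diagrams that are made worse by moving, creating or deleting any one interval. It does, but only at intermediate times. On a graph model with $n$ vertices, bounded degrees and unit conductances, there are none for $t\le c$ or $t\ge Cn$. For every $t$ with $C'\le t\le c'n$, some such graph has $\exp(\Omega(n/t))$ of them. The positive result extends to all weighted graphs, and on complete graphs its threshold is independent of $n$. The proofs combine a maximum principle for correlations of the plane rotator model with a comparison between edge energies and random spanning trees.

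## 1 Introduction

A topological loss compares the persistence diagram $D'$ of a prediction with the diagram $D$ of a target. When the filtration has finitely many levels, the difference $\gamma=D'-D$ lies in a lattice, the virtual persistence diagram group $K(X,A)$ of Bubenik and Elchesen [2]. Fanning and Aktas [5] choose a weighted graph on $X/A$, build from it a heat kernel $k_t$ on this lattice, and train a segmentation network with a random-feature approximation of the loss
$$\mathcal L_t(\gamma)=2\bigl(k_t(0,0)-k_t(\gamma,0)\bigr).$$
Their Lipschitz bounds limit how fast this loss can change. For optimization one also needs it to lead toward the target. This raises the question of whether every wrong diagram can be improved by changing one interval.

An *edit* moves one interval to any other position, creates one, or deletes one. A *cancellation* is an edit that moves a surplus interval to a position where one is missing, with the diagonal counted as a position. A *trap* is a nonzero $\gamma$ at which every edit strictly increases the loss. The loss has the *descent property* if every nonzero $\gamma$ admits a cancellation that strictly decreases it. In that case there are no traps, and greedy cancellation reaches the target in the fewest possible edits. The loss $W_1(\gamma,0)$ has the descent property, since one can cancel a pair from an optimal matching.

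**Objective.** The first objective is to find conditions on the graph and the time that give descent for all diagrams at once. The second is to decide whether traps exist and whether those conditions are sharp. The third is to specialize both answers to the diagrams of digital images.

**Main Results.** Let the graph have $n$ vertices and conductances $w_{xy}$, and let $\Lambda$ be the largest eigenvalue of the matrix $(w_{xy})$. Let $\varepsilon$ be the largest normalized loss $\mathcal L_t/(2k_t(0,0))$ caused by displacing one interval along one edge. Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

**Theorem (Descent; Theorem 4.6).** *If $t\Lambda\le1$ or $n\varepsilon\le c$, then $\mathcal L_t$ has the descent property.*

The second hypothesis involves only pairs of adjacent intervals, while the conclusion covers diagrams of every size. The hypothesis holds on any graph when $tw_{\min}\ge Cn$, and on a complete graph when $tw_{\min}\ge C$.

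Since descent holds for small and large times, one might expect it at all times. This is false.

**Theorem (Traps; Theorem 5.5).** *There is a constant $C$ such that, for every $t\ge C$ and every integer $n\ge Ct$, some connected graph with $n$ vertices, degrees at most $6$ and unit conductances has at least $3^{\lfloor n/(Ct)\rfloor}-1$ traps at time $t$.*

Taking $t=C$ gives traps with $t\Lambda$ bounded. Taking $n=\lceil Ct\rceil$ gives traps with $n\varepsilon$ bounded and $n$ arbitrarily large. Both hypotheses of the first theorem are therefore sharp up to constants. On these graphs, heat flow from the empty diagram first has a single mode, then develops further modes, and finally loses them again.

For images with $q$ grey levels, the outcome depends on the conductances.

**Corollary (Digital images; Corollaries 4.7 and 5.6).** *On the complete graph of birth–death pairs with the intrinsic conductances $w=\overline d_1$, descent holds whenever $tq\ge C$. If $q\ge C$, then for every graph model and every $t>0$ there are conductances that produce a trap.*

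### 1.1 Related work

The paper [5] and its sequels [6, 7] study stability, random walks and embeddings for kernels on $K(X,A)$. We know of no earlier result on the local minima of $\mathcal L_t$. Price [16] proves that normalized heat kernels on finite abelian Cayley graphs are monotone in time. Burchard and Martínez [3] study monotonicity in space on manifolds.

The heat law of [5] is the plane rotator, or XY, model. We use Ginibre's inequality [8] and the local Ward identities of Aizenman and Simon [1]. The condition $t\Lambda\le1$ is the familiar mean-field threshold associated with these identities. Newman and Wu [13] prove Gaussian behaviour on lattice domains when the temperature decreases with the size of the domain. Here we need an estimate on arbitrary graphs whose total error in the energy is a small constant.

Several other ingredients are borrowed. The covariance computation in Proposition 4.5 is a form of an identity of van Engelenburg and Lis [17]. The potential in Equation (4) is, to leading order, the resistance curvature of Devriendt and Lambiotte [4]. Lemma 4.1 uses a Lee–Yang type argument with a product of linear forms; compare the permanent representation in [11, Appendix A]. Lemma 5.1 is a smoothing estimate of the kind introduced by Micciancio and Regev [12]. The passage from the XY model to the Villain model by subdividing edges appears in [14].

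### 1.2 Contributions

Proposition 3.2 reduces descent on the whole lattice to positivity of one $n\times n$ matrix. Proposition 4.5 compares edge energies with spanning tree probabilities on an arbitrary weighted graph, with no logarithmic loss. Together they give a correlation inequality for the XY model, in a range that is sharp up to constants: some pair of opposite charges can be deleted so that the correlation increases. Section 5 constructs the diagrams for which this fails.

### 1.3 Organization

Section 2 fixes notation and states the results we quote. Section 3 proves the matrix criterion. Section 4 verifies it and proves the descent theorem. Section 5 constructs traps. Section 6 discusses limitations and open questions.

## 2 Background and notation

### 2.1 Virtual persistence diagrams

Let $(X,d,A)$ be a finite metric pair. Put $V=X/A$ and $n=|V|\ge2$. The quotient carries the metric
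$$\overline d_1(x,y)=\min\{d(x,y),\ d(x,A)+d(y,A)\}.$$
The group $K(X,A)$ is free abelian on $X\setminus A$. We give the basepoint $[A]$ the multiplicity that makes the total zero, so that
$$K(X,A)=\Bigl\{\gamma\in\mathbb Z^V:\ \sum_x\gamma_x=0\Bigr\}.$$
Write $\delta_x$ for the standard basis of $\mathbb Z^V$.

**Definition 2.1.** An *edit* replaces $\gamma$ by $\gamma-\delta_x+\delta_y$, where $x,y\in V$ are distinct. It is a *cancellation* if $\gamma_x>0>\gamma_y$.

**Example 2.2.** For images with $q$ grey levels we take $X_q=\{(i,j)\in\mathbb Z^2:0\le i\le j<q\}$ with the $\ell^\infty$ metric, and let $A_q$ be its diagonal. Then $n=\binom q2+1$.

### 2.2 Heat kernels

A *graph model* is a connected simple graph $H=(V,E)$ whose edges, with lengths $\overline d_1$, induce $\overline d_1$. As in [5], it may carry any conductances $w_e>0$, and $w=\overline d_1$ is called the intrinsic choice. Every connected graph is a graph model of its path metric, with any vertex as $A$.

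Put $J_e=2tw_e$, with $J_{xy}=0$ off $E$. The *heat law* is the probability measure on $(\mathbb R/2\pi\mathbb Z)^V$ with density proportional to $e^{-t\lambda(\theta)}$, where
$$t\lambda(\theta)=\sum_{xy\in E}J_{xy}\bigl(1-\cos(\theta_x-\theta_y)\bigr).$$
We write $\mathbb P$ and $\mathbb E$ for this law. Our observables are invariant under a common rotation of the phases, so any one phase may be fixed at zero. The paper [5] fixes $\theta_{[A]}$. The normalized kernel is
$$p(\gamma)=\frac{k_t(\gamma,0)}{k_t(0,0)}=\mathbb E\cos\langle\gamma,\theta\rangle .$$
Thus decreasing $\mathcal L_t$ means increasing $p$. Put
$$\varepsilon_{xy}=1-p(\delta_x-\delta_y),\qquad \varepsilon=\max_{e\in E}\varepsilon_e,\qquad U_e=J_e\varepsilon_e,\qquad U=\sum_eU_e .$$
The number $U_e$ is the mean energy of the edge $e$.

Orient the edges. For $e=(x,y)$ write $\nabla_eg=g_x-g_y$. For a flow $f\in\mathbb R^E$ write $\partial f=\sum_{e=(x,y)}f_e(\delta_x-\delta_y)$. The Bessel expansion $e^{J\cos s}=\sum_kI_k(J)e^{iks}$ gives
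$$k_t(\gamma,0)=\sum_{f\in\mathbb Z^E,\ \partial f=\gamma}\ \prod_ee^{-J_e}I_{f_e}(J_e).\tag{1}$$
The function $p$ is even, and $0<p(\gamma)<1$ for $\gamma\ne0$.

**Example 2.3.** It matters that edits may join non-adjacent vertices. As $t\to\infty$, Laplace's method shows that $4t(1-p(\gamma))$ tends to the electrical energy of $\gamma$. On $K_{2,4}$ with unit conductances, the difference of the two vertices of degree four has energy $1/2$. Every edit along an edge raises this to $5/8$ or $13/8$.

### 2.3 Prerequisite inequalities

We use the following standard facts.

1. **Ginibre's inequality** [8]. For nonnegative couplings, $p(\gamma+\eta)+p(\gamma-\eta)\ge2p(\gamma)p(\eta)$. Hence $p(\gamma)$ is nondecreasing in each $J_e$. We also use Griffiths' inequality, that correlations in a ferromagnetic Ising model are nonnegative.

2. **Stable polynomials** [18]. A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Differentiating in a variable, or setting it to zero, gives a stable polynomial or the zero polynomial.

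3. **Prékopa's theorem** [15]. Marginals of log-concave functions are log-concave.

4. **Kirchhoff's theorem** [10, Chapter 4]. Given $\kappa_e>0$, choose a spanning tree with probability proportional to the product of its weights. The probability that it contains $e$ is $\Pi_{ee}$, where $\Pi$ is the orthogonal projection of $\mathbb R^E$ onto $\{(\sqrt{\kappa_e}\,\nabla_eg)_e:g\in\mathbb R^V\}$.

5. **Bessel ratios.** Put $\mu_J(k)=I_k(J)/I_0(J)$. For fixed $k$, $\mu_J(k)=1-k^2/(2J)+o(1/J)$ as $J\to\infty$. Also $\mu_J(1)\ge c\min(J,1)$. The sequence $I_k(J)$ is a convolution of a Poisson sequence with its reflection, so it is log-concave [9]. This gives $\mu_J(k)\le\mu_J(1)^{|k|}$.

## 3 Cancellations and subsolutions

We first compare the kernel at a diagram with its values after moving one interval along an edge.

**Lemma 3.1.** *If $\eta\in K(X,A)$ and $\eta_x\ge1$, then*
$$p(\eta)<t\sum_yw_{xy}\,p(\eta-\delta_x+\delta_y),\tag{2}$$
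$$\Bigl(1+\sum_yJ_{xy}(1-\varepsilon_{xy})\Bigr)p(\eta)\le\sum_yJ_{xy}\,p(\eta-\delta_x+\delta_y).\tag{3}$$

*Proof.* Integration by parts gives $\mathbb E[\partial_{\theta_x}F]=\mathbb E[F\sum_yJ_{xy}\sin(\theta_x-\theta_y)]$. With $F=\sin\langle\eta,\theta\rangle$ this reads
$$\eta_x\,p(\eta)=\frac12\sum_yJ_{xy}\bigl[p(\eta-\delta_x+\delta_y)-p(\eta+\delta_x-\delta_y)\bigr].$$
Dropping the subtracted terms gives (2). For (3), use Ginibre's inequality in the form
$$p(\eta+\delta_x-\delta_y)\ge2(1-\varepsilon_{xy})p(\eta)-p(\eta-\delta_x+\delta_y).\qquad\square$$

Define a quadratic form on $\mathbb R^V$ by
$$\mathcal S(G)=\sum_eJ_e(\nabla_eG)^2+\sum_x\Bigl(1-\sum_{e\ni x}U_e\Bigr)G_x^2.\tag{4}$$
A diagram with no improving cancellation produces a positive subsolution for this form.

**Proposition 3.2.** *If $t\Lambda\le1$, or if $\mathcal S$ is positive definite, then $\mathcal L_t$ has the descent property.*

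*Proof.* Suppose that $\gamma\ne0$ and that no cancellation increases $p(\gamma)$. Put
$$\mathcal A_+=\{\gamma-\delta_u:\gamma_u>0\},\qquad\mathcal A_-=\{-\gamma-\delta_v:\gamma_v<0\},$$
$$G_x=\max_{\alpha\in\mathcal A_+\cup\mathcal A_-}p(\alpha+\delta_x)>0 .$$

We claim that for each $x$ the maximum is attained at some $\alpha$ with $\alpha_x\ge0$. If $\gamma_x=0$, every $\alpha$ has $\alpha_x=0$. If $\gamma_x>0$, every $\alpha\in\mathcal A_+$ has $\alpha_x\ge0$, and the choice $u=x$ gives the value $p(\gamma)$. The members of $\mathcal A_-$ do no better, because
$$p(-\gamma-\delta_v+\delta_x)=p(\gamma-\delta_x+\delta_v)\le p(\gamma).$$
The case $\gamma_x<0$ is symmetric.

Apply Lemma 3.1 to $\eta=\alpha+\delta_x$ for such a maximizer. Since $p(\alpha+\delta_y)\le G_y$, we get for every $x$
$$G_x<t\sum_yw_{xy}G_y,\qquad\Bigl(1+\sum_yJ_{xy}(1-\varepsilon_{xy})\Bigr)G_x\le\sum_yJ_{xy}G_y .$$
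Multiply by $G_x$ and sum over $x$. The first inequality gives $t\Lambda>1$, and the second gives $\mathcal S(G)\le0$. $\square$

## 4 Equipartition under the heat law

On the constant function, $\mathcal S(1)=n-2U$. A Gaussian field with $n-1$ degrees of freedom would have $2U=n-1$. The margin is only $1$, so we must estimate the energy to within a small absolute constant.

Let $\omega_{xy}\in(-\pi,\pi]$ represent $\theta_x-\theta_y$. Almost surely $\omega_{yx}=-\omega_{xy}$.

### 4.1 Differences of phases

**Lemma 4.1.** *For all $x,y,z\in V$ and all integers $k\ge1$,*
$$\varepsilon_{xz}\le\varepsilon_{xy}+\varepsilon_{yz},\qquad\mathbb E\,\omega_{xy}^{2k}\le C_k\,\varepsilon_{xy}^k,$$
*where $C_k$ depends only on $k$.*

*Proof.* Fix $\theta_y=0$. Given all the values $\cos\theta_v$, the signs of the $\sin\theta_v$ form a ferromagnetic Ising model. Hence $\mathbb E\sin\theta_x\sin\theta_z\ge0$, and
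$$1-\varepsilon_{xz}\ge\mathbb E\cos\theta_x\cos\theta_z\ge\mathbb E[\cos\theta_x+\cos\theta_z-1].$$
This is the first inequality.

For the second, let $x\ne y$. We show that the density of $\omega_{xy}$ is a nondecreasing log-concave function of $\cos\omega_{xy}$. Consider the homogeneous stable polynomial
$$R_m(\zeta)=\prod_{(u,v)}\bigl(\zeta_v+tw_{uv}\zeta_u/m\bigr)^m,$$
with the product over ordered adjacent pairs. On the torus $\zeta_v=e^{i\theta_v}$, the function $R_m/\prod_v\zeta_v^{m\deg v}$ converges uniformly to a positive multiple of $e^{-t\lambda}$.

Integrating this function over $\theta_v$ extracts the coefficient of $\zeta_v^{m\deg v}$ from $R_m$, which preserves stability. Do so for every $v\ne x,y$. The result is a nonzero Laurent polynomial in $s=\zeta_x/\zeta_y$, with nonnegative coefficients and invariant under $s\mapsto1/s$. Every $s\notin(-\infty,0]$ is a quotient of two points of the upper half-plane, so all its zeros are negative. It is therefore a positive multiple of $\prod_i(\cos\omega_{xy}+b_i)$ with every $b_i\ge1$. Monotonicity and log-concavity in $\cos\omega_{xy}$ pass to the limit.

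Now let $f$ be the density of $|\omega_{xy}|$, and put $\sigma^2=\mathbb E\omega_{xy}^2\le\frac{\pi^2}2\varepsilon_{xy}$. We may assume $8\sigma<\pi$, since otherwise $|\omega_{xy}|\le8\sigma$. Chebyshev's inequality and monotonicity give $f(0)\ge3/(8\sigma)$ and $f(8\sigma)\le1/(8\sigma)$. For $8\sigma\le r\le\pi$, log-concavity then gives
$$f(r)\le f(8\sigma)\,3^{\,1-(1-\cos r)/(1-\cos8\sigma)}\le\frac3{8\sigma}\,3^{-r^2/(16\pi^2\sigma^2)}.$$
Integrating proves the moment bound. $\square$

### 4.2 Winding numbers

For a closed walk $Z=(x_0,\dots,x_\ell)$ in $H$, the winding number of the phases is the integer
$$N_Z=\frac1{2\pi}\sum_{i=1}^{\ell}\omega_{x_{i-1}x_i}.$$

**Lemma 4.2.** *A closed walk of length $\ell$ satisfies $\mathbb E|N_Z|\le C(\ell\varepsilon)^6$.*

*Proof.* Bisect $[0,\ell]$ repeatedly at integers, as evenly as possible, down to unit intervals. For $I=[i,j]$ put $\omega_I=\omega_{x_ix_j}$. Since $\omega_{[0,\ell]}=0$, the number $2\pi N_Z$ is the sum of $\omega_{I'}+\omega_{I''}-\omega_I$ over all bisections $I=I'\cup I''$. Each term lies in $\{0,\pm2\pi\}$. It vanishes when both $|\omega_{I'}|$ and $|\omega_{I''}|$ are less than $\pi/2$. By both parts of Lemma 4.1,
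$$\mathbb E|N_Z|\le\sum_I\mathbb P(|\omega_I|\ge\pi/2)\le C\sum_I(|I|\varepsilon)^6\le C(\ell\varepsilon)^6.\qquad\square$$

**Lemma 4.3.** *The cycle space of $H$ is spanned by closed walks $Z_j$ whose lengths satisfy $\sum_j\ell_j^3\le Cn^3$.*

*Proof.* Fix a spanning tree. A depth-first tour assigns positions $\iota(x)\in[0,2n]$ such that the tree distance from $x$ to $y$ is at most $|\iota(x)-\iota(y)|$. Represent each non-tree edge $(x,y)$ by the point $(\iota(x),\iota(y))\in[0,2n]^2$.

Suppose that $j\ge2$ non-tree edges remain. By the pigeonhole principle, two of their points lie within distance $Cn/\sqrt j$. These two edges and two tree paths form a closed walk $Z_j$. Its length is at most $Cn/\sqrt j$, since $j\le n^2$. Discard one of the two edges and repeat. For the last edge, let $Z_1$ be its fundamental cycle.

The walks are triangular with respect to the non-tree edges, so they span the cycle space. The bound follows because $\sum_jj^{-3/2}$ converges. $\square$

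Give $\mathbb R^E$ the norm $\|\alpha\|_J^2=\sum_eJ_e\alpha_e^2$, and let $\Gamma=\nabla\mathbb R^V$. Let $h$ be the orthogonal projection of $\omega=(\omega_e)_{e\in E}$ onto $\Gamma^\perp$. It is a linear function of the winding numbers $N_{Z_j}$. Rare windings may have very large energy, so we bound their mean energy by their entropy.

**Lemma 4.4.** *If $n\varepsilon\le1$, then $\mathbb E\|h\|_J^2\le C(n\varepsilon)^3+C\varepsilon U$.*

*Proof.* Let $\mathcal B$ be the event that $\omega$ lies in the box $[-\pi/3,\pi/3]^E$. Lemma 4.1 gives
$$\mathbb P(\mathcal B^c)\le Cn^2\varepsilon^4\le C\varepsilon^2,\qquad\bigl(\mathbb E\|\omega\|_J^4\bigr)^{1/2}\le\sum_eJ_e(\mathbb E\omega_e^4)^{1/2}\le CU.$$
By Cauchy–Schwarz, $\mathbb E[\|h\|_J^2\mathbf 1_{\mathcal B^c}]\le C\varepsilon U$.

Modulo common rotations, $\theta\mapsto\omega$ is a bijection onto $(\Gamma+2\pi\mathbb Z^E)\cap(-\pi,\pi]^E$, and it is piecewise a translate of $\nabla$. On each of the parallel sheets $h_0+\Gamma$ that make up this set, $\omega$ therefore has density proportional to $e^{-\mathcal H}$, where $\mathcal H(\alpha)=\sum_eJ_e(1-\cos\alpha_e)$. The proportionality constant is the same on all sheets.

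For $h_0\in\Gamma^\perp$ put
$$\Psi(h_0)=e^{\|h_0\|_J^2/4}\int_\Gamma\mathbf 1_{\{\|h_0+y\|_\infty\le\pi/3\}}\,e^{-\mathcal H(h_0+y)}\,dy.$$
The function $\mathcal H-\frac14\|\cdot\|_J^2$ is even and convex on the box, and $\|h_0\|_J^2=\|h_0+y\|_J^2-\|y\|_J^2$. By Prékopa's theorem, $\Psi$ is even and log-concave. Hence $\Psi(h_0)\le\Psi(0)$, which gives
$$\mathbb P(h=h_0,\ \mathcal B)\le e^{-\|h_0\|_J^2/4}\,\mathbb P(h=0,\ \mathcal B).$$

Thus $\tilde h=h\mathbf 1_{\mathcal B}$ satisfies $\mathbb P(\tilde h=h_0)\le e^{-\|h_0\|_J^2/4}$ for every $h_0$. Taking logarithms and using subadditivity of Shannon entropy,
$$\mathbb E\|\tilde h\|_J^2\le4\operatorname{Ent}(\tilde h)\le4\sum_j\operatorname{Ent}(N_{Z_j}\mathbf 1_{\mathcal B}).$$
For an integer random variable $N$ and any $a>0$, Gibbs' inequality gives
$$\operatorname{Ent}(N)\le a\,\mathbb E|N|+\log\sum_{k\in\mathbb Z}e^{-a|k|}\le a\,\mathbb E|N|+2/a.$$
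So $\operatorname{Ent}(N)\le3\sqrt{\mathbb E|N|}$. Lemmas 4.2 and 4.3 now give $\mathbb E\|\tilde h\|_J^2\le C\sum_j(\ell_j\varepsilon)^3\le C(n\varepsilon)^3$. $\square$

### 4.3 Comparison with a random spanning tree

**Proposition 4.5.** *If $n\varepsilon\le c$, there is a random spanning tree of $H$ whose edge probabilities $\beta_e$ satisfy*
$$\beta_e\le4\varepsilon J_e,\qquad\Xi:=\sum_e(2U_e-\beta_e)_+\le Cn\varepsilon .$$

*Proof.* We may assume $n\varepsilon\le1$, so that $\varepsilon\le1/2$. Take the random tree with weights $\kappa_e=J_e(1-\varepsilon_e)$, and let $\Pi$ be the projection in Kirchhoff's theorem. Put
$$\xi_e=\frac{\sqrt{\kappa_e}\,\sin\omega_e}{1-\varepsilon_e},\qquad\Sigma=\mathbb E\,\xi\xi^{\mathsf T}.$$

If $y_e=\sqrt{\kappa_e}\,\nabla_eg$, then $\xi\cdot y=\sum_xg_x\,\partial_{\theta_x}(t\lambda)$. Integration by parts gives $\mathbb E[\xi_e\,(\xi\cdot y)]=y_e$. So $\Sigma$ is the identity on the range of $\Pi$. It follows that $\Sigma=\Pi+M$, where $M=(I-\Pi)\Sigma(I-\Pi)$ is positive semidefinite. On the diagonal,
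$$\frac{J_e\,\mathbb E\sin^2\omega_e}{1-\varepsilon_e}=\beta_e+M_{ee}.$$
Since $\sin^2s\le2(1-\cos s)$, this gives $\beta_e\le4\varepsilon J_e$. The identity $2(1-\cos s)=\sin^2s+(1-\cos s)^2$ and Lemma 4.1 give
$$2U_e\le\beta_e+M_{ee}+C\varepsilon U_e.\tag{5}$$

The trace of $M$ is the mean squared distance from $\xi$ to the range of $\Pi$. Using the gradient $\omega-h$ as a competitor, and $\kappa_e\le J_e$, we obtain
$$\operatorname{tr}M\le2\,\mathbb E\|h\|_J^2+2\sum_eJ_e\,\mathbb E\Bigl(\frac{\sin\omega_e}{1-\varepsilon_e}-\omega_e\Bigr)^2.$$
The expression in parentheses has absolute value at most $|\omega_e|^3+2\varepsilon_e|\omega_e|$. By Lemma 4.1, the last sum is at most $C\varepsilon^2U$.

Equation (5) and Lemma 4.4 now give $\Xi\le C(n\varepsilon)^3+C\varepsilon U$. Since $\sum_e\beta_e=n-1$, we also have $2U\le n-1+\Xi$. For small $c$, these two inequalities imply $\Xi\le Cn\varepsilon$. $\square$

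### 4.4 The descent theorem

**Theorem 4.6.** *If $t\Lambda\le1$ or $n\varepsilon\le c$, then $\mathcal L_t$ has the descent property.*

*Proof.* By Proposition 3.2, it suffices to show that $\mathcal S$ is positive definite when $n\varepsilon\le c$. Normalize $G\ne0$ so that $\max_x|G_x|=|G_o|=1$ for some vertex $o$.

Root the tree of Proposition 4.5 at $o$. An edge with child $x$ and parent $y$ satisfies $\frac12(G_x^2+G_y^2)\le G_x^2+|G_x-G_y|$. Every vertex other than $o$ is a child exactly once. Summing over the tree and taking expectations gives
$$\sum_{xy\in E}\frac{\beta_{xy}}2(G_x^2+G_y^2)\le\sum_xG_x^2-1+\sum_e\beta_e|\nabla_eG|.$$
Replacing $\beta_e/2$ by $U_e$ on the left adds at most $\Xi$. Therefore
$$\mathcal S(G)\ge1-\Xi+\sum_e\bigl(J_e|\nabla_eG|^2-\beta_e|\nabla_eG|\bigr)\ge1-\Xi-\sum_e\frac{\beta_e^2}{4J_e}.$$
The last sum is at most $\varepsilon\sum_e\beta_e\le n\varepsilon$. Hence $\mathcal S(G)\ge1-Cn\varepsilon$, which is positive for small $c$. $\square$

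**Corollary 4.7.** *The descent property holds in each of the following cases:*

1. *$H$ is arbitrary and $tw_{\min}\ge Cn$;*
2. *$H$ is complete and $tw_{\min}\ge C$;*
3. *$H$ is the complete graph on $X_q/A_q$, $w=\overline d_1$, and $tq\ge C$.*

*Proof.* By Ginibre's inequality, lowering couplings can only increase $\varepsilon_{xy}$. Keeping only the edge $e$ gives $\varepsilon_e\le1-\mu_{J_e}(1)\le C/J_e$. This proves the first case.

Suppose next that $x$ and $y$ are both joined to $k$ other vertices by couplings at least $J\ge1$. Keep only these $2k$ edges, each with coupling $J$. The density of $|\omega_{xy}|$ is then proportional to $I_0(2J\cos(s/2))^k$ on $[0,\pi]$. Its logarithmic derivative is
$$-kJ\sin(s/2)\,\mu_{2J\cos(s/2)}(1)\le-ckJ\sin s.$$
So this law is stochastically dominated by the law with density proportional to $e^{ckJ\cos s}$, and $\varepsilon_{xy}\le C/(kJ)$.

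For the second case take $k=n-2$. The case $n=2$ is already covered.

For the third, a $\overline d_1$-ball of radius $r\in[1,q]$ contains at most $Crq$ points. When $q$ is large, at least $n/2$ vertices are therefore at distance at least $cq$ from both $x$ and $y$. This gives $\varepsilon\le C/(ntq)$. Bounded values of $q$ are covered by the second case. $\square$

## 5 Traps at intermediate times

Section 4 suggests where to look for a trap. Heuristically, each independent long cycle around which the phases wind freely adds $1$ to $2U$, so two such cycles exceed the margin. We build a graph with two independent long cycles and place the same number of positive and negative intervals on it. We first use Gaussian weights on integer flows, which is the Villain model, and then pass to the heat kernel.

### 5.1 A thickened theta graph

Let $L$ be a large odd integer. Let $\Theta$ consist of two poles joined by three internally disjoint paths of length $L$. Give the $j$-th edge of each path the resistance
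$$\rho_j=L^2+\Bigl(j-\frac{L+1}2\Bigr)^2.$$
Direct calculation gives
$$L^2\le\rho_j\le\tfrac54L^2,\qquad\rho_{j-1}\rho_{j+1}-\rho_j^2\ge L^2\quad(1<j<L).\tag{6}$$
The graph $\Theta$ is bipartite. Call its classes positive and negative, and orient each edge from its positive end to its negative end. Let $d_v\in\{2,3\}$ be the degree of $v$, and put $S_v=\sum_{e\ni v}1/\rho_e$.

Form a graph $B$ by replacing each vertex $v$ with a *fibre* of $d_v$ vertices. Replace each edge $e=uv$ with all $d_ud_v$ edges between the two fibres. Each such edge $a$ is oriented like $e$ and has resistance $r_a=d_ud_v\rho_e$. The degrees in $B$ are at most $6$.

Let $P$ map diagrams and flows on $B$ to those on $\Theta$ by summing over preimages. Let $\gamma^*$ equal $+1$ at every vertex of a positive fibre and $-1$ at every vertex of a negative fibre. Then $P\gamma^*=\partial\mathbf 1$, where $\mathbf 1$ is the flow equal to $1$ on every edge of $\Theta$.

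Put $\tau=L^{5/2}$ and $\|f\|_r^2=\sum_ar_af_a^2$. For an integer vector $\eta$ on $B$ with sum zero, define
$$Q(\eta)=\sum_{f\in\mathbb Z^{E(B)},\ \partial f=\eta}e^{-\|f\|_r^2/\tau}.$$
Let $\eta_v^\circ$ be the restriction of $\eta$ to the fibre of $v$, minus its mean on that fibre. With $|\cdot|$ denoting the Euclidean norm, put
$$\mathcal E(\eta,F)=\sum_{e}\rho_eF_e^2+\sum_v\frac{d_v}{S_v}|\eta_v^\circ|^2$$
for a flow $F$ on $\Theta$. The next lemma sums out the short cycles of $B$.

**Lemma 5.1.** *There is $Q_0>0$, depending only on $L$, such that uniformly in $\eta$,*
$$Q(\eta)=Q_0\bigl(1+O(e^{-c\sqrt L})\bigr)\sum_{F\in\mathbb Z^{E(\Theta)},\ \partial F=P\eta}e^{-\mathcal E(\eta,F)/\tau}.$$

*Proof.* Let $\mathcal N=\ker\partial\cap\ker P\subset\mathbb R^{E(B)}$, and let $\mathcal M$ be its lattice of integer points. Fix an integer flow $F$ with $\partial F=P\eta$.

There is an integer flow $f$ with $Pf=F$ and $\partial f=\eta$. Indeed, any integer lift of $F$ has the correct total boundary on each fibre. Its boundary can be corrected along two-edge paths between vertices of the same fibre, and such paths lie in $\ker P$. The set of all these flows $f$ is a coset of $\mathcal M$.

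Let $\phi=(d_v/S_v)\eta_v^\circ$ on the fibre of $v$. For $a$ above $e$, put
$$f_a^*=(\rho_eF_e+\nabla_a\phi)/r_a.$$
Since $\phi$ has mean zero on each fibre, $Pf^*=F$ and $\partial f^*=\eta$. The formula also shows that $f^*$ is $r$-orthogonal to $\mathcal N$, and that
$$\|f^*\|_r^2=\sum_e\rho_eF_e^2+\sum_x\eta_x\phi_x=\mathcal E(\eta,F).$$
Hence the flows above $F$ contribute
$$e^{-\mathcal E(\eta,F)/\tau}\sum_{g\in\mathcal M}e^{-\|g+z\|_r^2/\tau}$$
for some $z\in\mathcal N$. By Poisson summation, the last sum equals
$$Q_0\sum_{y\in\mathcal M^*}e^{-\pi^2\tau\|y\|_r^2}\,e^{2\pi i\langle y,z\rangle_r},$$
where $\mathcal M^*\subset\mathcal N$ is the dual lattice. It remains to bound the terms with $y\ne0$.

Call a four-cycle of $B$ a *square* if two opposite vertices lie in the same fibre. Squares belong to $\mathcal M$, and we claim that they span $\mathcal N$. Let $\alpha$ be an antisymmetric function on directed edges that sums to zero around every square. Choose a representative of each fibre, and write $\hat x$ for the representative of the fibre of $x$. Then $\psi(x)=\alpha(x,x')-\alpha(\hat x,x')$ does not depend on the neighbour $x'$. It follows that
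$$\alpha(x,x')=\alpha(\hat x,\hat x')+\psi(x)-\psi(x').$$
So $\alpha$ annihilates $\mathcal N$, which proves the claim.

Each $y\in\mathcal M^*$ is therefore determined by the integers $\langle y,Z\rangle_r$, as $Z$ ranges over the $O(L)$ squares. Each edge lies in boundedly many squares and has resistance $O(L^2)$. By Cauchy–Schwarz, $\sum_Z\langle y,Z\rangle_r^2\le CL^2\|y\|_r^2$. Thus
$$\sum_{y\in\mathcal M^*}e^{-\pi^2\tau\|y\|_r^2}\le\Bigl(\sum_{k\in\mathbb Z}e^{-c\sqrt L\,k^2}\Bigr)^{CL}=1+O(e^{-c'\sqrt L}).\qquad\square$$

**Lemma 5.2.** *For large odd $L$, $Q(\gamma^*-\delta_x+\delta_y)<Q(\gamma^*)$ for all distinct vertices $x,y$ of $B$.*

*Proof.* Let $x$ and $y$ lie over $u$ and $v$, and put $\eta=\gamma^*-\delta_x+\delta_y$. The integer flows with boundary $P\eta$ are $F=\mathbf 1-g$ with $\partial g=\delta_u-\delta_v$. Put
$$\Delta(g)=\mathcal E(\eta,\mathbf 1-g)-\mathcal E(\gamma^*,\mathbf 1)=\sum_e\rho_e(g_e^2-2g_e)+b,$$
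where
$$b=\frac{d_u-1}{S_u}+\frac{d_v-1}{S_v}\quad\text{if }u\ne v,\qquad b=\frac{2d_u}{S_u}\quad\text{if }u=v.$$

Call $g$ *short* if $|g|^2<L/2$. A nonzero integer circulation on $\Theta$ has squared norm at least $2L$, so there is at most one short $g$. Its support contains no cycle. It is therefore the unit flow along a path from $u$ to $v$, of some length $\ell\ge0$. Along this path, the terms $\rho_e(g_e^2-2g_e)$ alternate between $-\rho_e$ and $3\rho_e$.

We check that $\Delta(g)\ge1/9$ for a short $g$, using (6).

- If $\ell=0$, then $\Delta(g)=b\ge2L^2$.
- If $\ell\ge2$, then $\Delta(g)\ge\bigl(3\lfloor\ell/2\rfloor-\tfrac54\lceil\ell/2\rceil\bigr)L^2\ge L^2/2$.
- If the path is a single edge at a pole, then
$$\Delta(g)\ge-\rho_1+\frac23\rho_1+\frac{\rho_1\rho_2}{\rho_1+\rho_2}\ge\frac{\rho_1}9.$$
- If the path is a single edge of index $j$ with $1<j<L$, then
$$\Delta(g)\ge-\rho_j+\frac{\rho_{j-1}\rho_j}{\rho_{j-1}+\rho_j}+\frac{\rho_j\rho_{j+1}}{\rho_j+\rho_{j+1}}=\frac{\rho_j(\rho_{j-1}\rho_{j+1}-\rho_j^2)}{(\rho_{j-1}+\rho_j)(\rho_j+\rho_{j+1})}\ge\frac4{25}.$$

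Now suppose that $g$ is not short. Cut $\Theta$ at the poles, at $u$ and $v$, and at a middle vertex of each path. This leaves boundedly many arcs. On each arc, $\rho$ is monotone, and $g$ has constant absolute value and alternating sign. Hence $|\sum_e\rho_eg_e|\le CL^2|g|$. For large $L$ this gives
$$\Delta(g)\ge L^2(|g|^2-C|g|)\ge L^2|g|^2/2.$$
The flows $g$ form a $\sqrt{2L}$-separated subset of an affine plane, so at most $Ck$ of them have $|g|^2\le kL$ for $k\ge1$. The sum of $e^{-\Delta(g)/\tau}$ over the flows that are not short is therefore $O(e^{-\sqrt L/4})$.

Apply Lemma 5.1, keeping only the term $F=\mathbf 1$ for $\gamma^*$. We get
$$\frac{Q(\eta)}{Q(\gamma^*)}\le\bigl(1+O(e^{-c\sqrt L})\bigr)\Bigl(e^{-1/(9L^{5/2})}+O(e^{-\sqrt L/4})\Bigr).$$
This is less than $1$ for large $L$. $\square$

From now on $L$ is fixed, and with it $B$, $r$ and $\tau$.

### 5.2 Passage to the heat kernel

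Subdividing $B$ creates new positions for intervals, so we must also rule out edits that use them.

**Proposition 5.3.** *There is $M_0$ with the following property. Replace each edge $a$ of $B$ by a path of $M_a\ge M_0$ edges with a common coupling $J_a$, where*
$$\Bigl|\frac{M_a}{2J_a}-\frac{r_a}\tau\Bigr|\le\frac1{M_0}.$$
*Then $\gamma^*$, extended by zero, is a trap on the resulting graph.*

*Proof.* Put $\Phi(x,y)=p(\gamma^*-\delta_x+\delta_y)/p(\gamma^*)$. We must show that $\Phi(x,y)<1$ for $x\ne y$.

If $\eta$ is supported on $V(B)$, the flows in (1) are constant along each path. So, up to a factor independent of $\eta$, $p(\eta)$ equals
$$\sum_{f\in\mathbb Z^{E(B)},\ \partial f=\eta}\ \prod_a\mu_{J_a}(f_a)^{M_a}.$$
As $M_0\to\infty$, each factor tends to $e^{-r_af_a^2/\tau}$. The bound $\mu_J(k)\le\mu_J(1)^{|k|}$ gives dominated convergence of the sum to $Q(\eta)$. By Lemma 5.2, for large $M_0$,
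$$\Phi(u,v)<1\quad\text{for all distinct }u,v\in V(B).\tag{7}$$

Suppose that $x$ and $y$ are interior to the same path, $j\ge1$ steps apart. Name its endpoints so that the order along it is $u,x,y,v$. Subtracting the unit flow along the segment from $x$ to $y$ is a bijection from flows with boundary $\gamma^*$ to flows with boundary $\gamma^*-\delta_x+\delta_y$. Equation (1) therefore gives
$$\Phi(x,y)=\sum_fc_f\,s_f^{\,j},$$
with positive $c_f$ and $s_f$ independent of $j$. This function of $j$ is convex. It equals $1$ at $j=0$ and $\Phi(u,v)<1$ at $j=M_a$. Hence $\Phi(x,y)<1$.

In all other cases, $x$ and $y$ can be placed on two different paths, at positions $i$ and $j$, with endpoints allowed. The same bijection, applied on each of the two paths, gives $\Phi(x,y)=\sum_fc_f\,s_f^{\,i}\,\tilde s_f^{\,j}$ with positive constants. This is convex in each variable, so it is at most the bilinear interpolation of its four corner values. Each corner value is at most $1$. Since $x\ne y$, some corner with positive weight consists of two distinct vertices of $B$. Equation (7) then gives $\Phi(x,y)<1$. $\square$

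### 5.3 Sharpness and digital images

Recall that the blocks of a connected graph are its bridges and its maximal 2-connected subgraphs.

**Lemma 5.4.** *On each block $H_i$ of $H$, let $\gamma_i$ be zero or a trap. If they are not all zero, then $\sum_i\gamma_i$ is a trap on $H$.*

*Proof.* The group of diagrams on $H$ is the direct sum of the groups of its blocks. By (1), $p$ is the product of their normalized kernels. Following a simple path from $x$ to $y$ shows that an edit on $H$ makes at most one edit in each block, and changes at least one block. Each factor that changes strictly decreases. $\square$

**Theorem 5.5.** *There is a constant $C$ such that, for every $t\ge C$ and every integer $n\ge Ct$, some connected graph with $n$ vertices, degrees at most $6$ and unit conductances has at least $3^{\lfloor n/(Ct)\rfloor}-1$ traps at time $t$.*

*Proof.* Take $J_a=2t$ and $M_a=\lceil4tr_a/\tau\rceil$. If $C$ is large and $t\ge C$, then Proposition 5.3 applies and the subdivided graph has at most $Ct$ vertices. This graph is 2-connected.

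Join $\lfloor n/(Ct)\rfloor$ copies in a chain by bridges at vertices of degree two. Attach a pendant path at another such vertex to reach exactly $n$ vertices. On each copy choose $0$, $\gamma^*$ or $-\gamma^*$. By Lemma 5.4, every nonzero choice is a trap. $\square$

These conductances are the intrinsic ones for the path metric, so the theorem does not use the freedom to choose $w$ independently of $\overline d_1$. With that freedom, traps also occur for ordinary birth–death pairs.

**Corollary 5.6.** *Let $q\ge C$. For every graph model of $(X_q,A_q)$ and every $t>0$, there are positive conductances for which $\mathcal L_t$ has a trap $D'-D$, where $D'$ and $D$ are disjoint persistence diagrams without repeated intervals.*

*Proof.* The least positive distance in $X_q/A_q$ is $1$, so every pair at distance $1$ is an edge of every graph model. In particular, the model contains a square grid of side at least $cq$, away from the diagonal, with both diagonals of each unit cell.

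For large $q$, this grid contains a subdivision of the fixed graph $B$ with all $M_a\ge M_0$. To obtain one, place the vertices of $B$ far apart and let the at most six edges at each vertex leave in different directions. Route the edges along internally disjoint paths, realizing each crossing by the two diagonals of a cell.

Choose conductances on these paths so that $J_a=\tau M_a/(2r_a)$. By Proposition 5.3, $\gamma^*$ is a trap on this subgraph. Extend it to a connected spanning subgraph by adding bridges, which preserves the trap by Lemma 5.4. Finally, give all remaining edges small positive conductances. Being a trap is a finite set of strict inequalities, and $p$ is continuous in the conductances, so the trap persists. $\square$

## 6 Conclusion

The heat-kernel loss on virtual persistence diagrams can have spurious local minima. They are confined to the window $1/\Lambda<t<Cn/w_{\min}$, and both ends of this window are sharp up to constants. Outside it, the loss shares the descent property of the Wasserstein distance. For the complete intrinsic model of digital images, descent holds at any fixed time once the number of grey levels is large enough.

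There are three limitations. The constants are not explicit, so the results do not certify the particular parameters of the experiment in [5]. They concern the exact loss as a function of the diagram, and do not cover its random-feature approximation or its dependence on network weights. Sharpness is over all graphs, and a given graph may have no traps inside the window.

Two questions remain open. The first is whether the birth–death grid with equal conductances has the descent property at every time. The second is whether a bounded number of simultaneous edits always suffices to lower the loss.
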